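# Transformerless Synthesis of RL Networks up to Output Impedances

Claude

*Autonomous unpublished manuscript*

**Abstract.** A terminal model of a power grid need not correspond to any network of resistors and inductors. This paper answers the following question: which impedance matrices become those of a transformerless RL network once series RL output impedances are attached to the terminals? The number of terminals and the order are arbitrary, and internal nodes are allowed. Besides the classical partial fraction form there is exactly one condition: an explicit alternating form must vanish on the currents that excite no pole. If it holds, all sufficiently large multiples of a uniform output impedance with positive resistance and inductance give an exact realization of polynomial size. If it fails, no choice of such output impedances permits even an arbitrarily close approximation. We classify the first-order models that satisfy the condition. For homogeneous lines we also determine exactly which output impedances suffice. In general, the smallest sufficient output impedance is not determined.

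## I. Introduction

Networks of resistors and inductors are the standard description of short distribution lines, and sources are connected to them through output impedances. For analysis and control, the network is replaced by a relation between its terminal currents and voltages. Monshizadeh, Monshizadeh, De Persis, and van der Schaft [1] showed that homogeneous lines with output impedances give a first-order relation, and they used it to define the inductivity of a grid. They pointed out that a relation of this form need not be realizable with passive RL elements. This raises the question of which terminal models are RL networks, and what role the output impedances play in the answer.

Several neighboring problems are solved. Resistor networks correspond to Laplacian matrices [2], [3], and this description extends to homogeneous RL lines [4]. Responses of RLC networks at a single frequency are characterized in [5]. If ideal transformers are allowed, passivity and reciprocity settle multiport synthesis [6], [7]. Without transformers, Bott and Duffin [8] realized every positive-real function at two terminals, using capacitors as well. For two kinds of elements, Fialkow and Gerst [9] characterized a single transfer function, leaving the rest of the matrix free. Prescribing the whole matrix is difficult already for three terminals [10], [11]. To our knowledge, no necessary and sufficient condition has been published for RL networks of general order and number of terminals, with or without output impedances.

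In this paper, we solve the RL synthesis problem up to output impedances. We first prove an inequality obeyed by every RL network. It forces an algebraic identity that output impedances cannot change. We then show that this identity and the classical partial fraction form are sufficient, provided that the output impedances are large enough. The realization is exact and adds no poles to the terminal impedance. In particular, with $n$ terminals, large output impedances can replace all transformers and mutual inductances whenever the residues together have rank at least $n-3$.

For the first-order models of [1], the identity is very restrictive. Its solutions are glued together from two families. One consists of homogeneous models with output impedances, with parameters of either sign. The other consists of matrices of divided differences.

The paper is organized as follows. Section II defines the model and the invariant. Section III proves the synthesis theorem and treats first-order and homogeneous models as case studies. Section IV compares the results with tests based on Kron reduction, and Section V concludes.

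## II. Model and Invariant Definition

An *RL network* is a finite connected graph whose edges have impedances $z_e(s)=r_e+s\ell_e$, with $r_e,\ell_e\ge0$ not both zero. There are $n\ge2$ terminals, and no current is injected at the other nodes. The terminal currents lie in
$$H=\{I\in\mathbb R^n:\mathbf 1^\top I=0\}.$$
Let $\Pi$ be the orthogonal projection onto $H$, and let $e_t$ be its $t$th column. Then $\sum_te_t=0$ and $\sum_te_te_t^\top=\Pi$. Terminal matrices have zero row sums and are regarded as operators on $H$.

The impedance $Z(s)$ maps $I$ to $\Pi V$, where $V$ is the vector of terminal voltages. Attaching the *output impedance* $r_t+s\ell_t$ to each terminal $t$ changes $Z$ into
$$Z(s)+\sum_t(r_t+s\ell_t)\,e_te_t^\top. \tag{1}$$

It is classical [6] that the impedance has the form
$$Z(s)=R+sL-\sum_{j=1}^d\frac{k_jk_j^\top}{s+\sigma_j},\qquad \sigma_j>0,\quad k_j\in H, \tag{2}$$
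with $R,L$ symmetric and repeated poles allowed. Indeed, in terminal and loop currents, $Z$ is a Schur complement of $\hat R+s\hat L$ with $\hat R,\hat L$ positive semidefinite. Diagonalizing the two loop blocks simultaneously gives (2). The same form arises with mutual inductances.

Since (1) changes only $R$ and $L$, the form (2) is necessary for our problem, and we assume it throughout. We do not assume that $R$ or $L$ is definite. The reciprocal models of [1, Eq. (4)], multiplied by the pseudoinverse of their Laplacian, are the case $d=0$. We call these models *first order*.

**Definition 1.** The space of *pole-free currents* of (2) is
$$H_0=\{I\in H:\ k_j^\top I=0,\ j=1,\dots,d\}.\qquad\square$$

We use exterior products. The trivector $x_1\wedge x_2\wedge x_3$ is identified with the alternating form $(I^1,I^2,I^3)\mapsto\det[\langle x_i,I^m\rangle]_{i,m}$.

**Definition 2.** The *twist* of (2) is $\omega=\sum_tRe_t\wedge Le_t\wedge e_t$, that is,
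$$\omega(I^1,I^2,I^3)=\sum_{t=1}^n\det\begin{bmatrix}(RI^1)_t&(RI^2)_t&(RI^3)_t\\ (LI^1)_t&(LI^2)_t&(LI^3)_t\\ I^1_t&I^2_t&I^3_t\end{bmatrix}.\qquad\square$$

Output impedances change neither $H_0$ nor $\omega$. To see the latter, note that symmetry gives
$$\sum_tRe_t\wedge e_t=\sum_tLe_t\wedge e_t=0.$$
Together with $\sum_te_t=0$, this shows that $\omega$ is unchanged when a common vector is added to all $Re_t$, or to all $Le_t$. It is also unchanged when multiples of $e_t$ are added to $Re_t$ and $Le_t$. The change (1) is a combination of these operations.

## III. Synthesizing the Network

In this section, we show that the restriction of $\omega$ to $H_0$ is the only obstruction to synthesis up to output impedances.

### A. The Obstruction

Fix three current vectors $I^1,I^2,I^3\in H$. Let $\mathbf I_t\in\mathbb R^3$ collect their values at terminal $t$, and let $\mathbf V_t(s)\in\mathbb R^3$ collect the voltages $(Z(s)I^m)_t$. Put
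$$\tau(s)=\sum_{m=1}^3(I^m)^\top Z(s)I^m .$$

**Theorem 1.** *For every RL network and every $\sigma>0$,*
$$\Big(\sum_t\det\big[\mathbf V_t(\sigma),\mathbf V_t(2\sigma),\mathbf I_t\big]\Big)^2\le \max_t\|\mathbf V_t(2\sigma)\|^2\;\tau(\sigma)\,\big(2\tau(2\sigma)-\tau(\sigma)-\tau(3\sigma)\big). \tag{3}$$

*Proof.* For $s>0$, the network is a resistor network with resistances $z_e(s)$. Let $V_u,J_e\in\mathbb R^3$ be the node voltages and edge currents of the three experiments at $s=2\sigma$. Let $V'_u,J'_e$ be those at $s=\sigma$. Denote the sum on the left of (3) by $W$. Kirchhoff's current law gives
$$W=\sum_{e=(u,v)}\big(\det[V'_u,V_u,J_e]-\det[V'_v,V_v,J_e]\big).$$
The vector $V_u-V_v$ is parallel to $J_e$, and $V'_u-V'_v=z_e(\sigma)J'_e$. Hence
$$W=\sum_{e=(u,v)}z_e(\sigma)\det[J'_e,\,V_u,\,J_e-J'_e].$$
By the maximum principle, each $V_u$ lies in the convex hull of the terminal values. Also $\sum_ez_e(\sigma)\|J'_e\|^2=\tau(\sigma)$. The Hadamard and Cauchy–Schwarz inequalities yield
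$$W^2\le\max_t\|\mathbf V_t(2\sigma)\|^2\,\tau(\sigma)\sum_ez_e(\sigma)\|J_e-J'_e\|^2 .$$

Let $J_e(s)$ be the currents at an arbitrary $s>0$. The circulation $J-J(s)$ is orthogonal to all voltage drops, so
$$\sum_ez_e(s)\|J_e\|^2=\tau(s)+\sum_ez_e(s)\|J_e-J_e(s)\|^2. \tag{4}$$
Add (4) for $s=\sigma$ and $s=3\sigma$. Since $z_e$ is affine, the left sides sum to $2\tau(2\sigma)$. Therefore
$$\sum_ez_e(\sigma)\|J_e-J'_e\|^2\le2\tau(2\sigma)-\tau(\sigma)-\tau(3\sigma),$$
which proves (3). ∎

The size of the network does not enter (3), so the inequality passes to limits of networks. For pole-free currents, $\tau$ is affine and $W=\sigma\,\omega(I^1,I^2,I^3)$. Thus the twist must vanish on $H_0$.

### B. The Construction

We prescribe the node voltages first and solve for the elements afterwards. A *labelling* of an RL network in a Euclidean space $E$ assigns a pair $(a_u,b_u)\in E\times E$ to each node and a vector $J_e\in E$ to each oriented edge $e=(u,v)$, such that
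$$a_u-a_v=r_eJ_e,\qquad b_u-b_v=\ell_eJ_e. \tag{5}$$
The *injection* $F_u\in E$ is the net current leaving $u$ through its edges. For any $X\in E$ and any $s$, the voltages $\langle a_u+sb_u,X\rangle$ and currents $\langle J_e,X\rangle$ solve the network equations with injections $\langle F_u,X\rangle$.

Define the *moment*
$$\mu(a,b,F)=(F,\ a\wedge F,\ b\wedge F,\ a\wedge b\wedge F),$$
and call a family of triples *balanced* if its moments sum to zero. By (5), $\mu(a_u,b_u,J_e)=\mu(a_v,b_v,J_e)$ on each edge. Since $\mu$ is linear in its last argument, every labelling satisfies
$$\sum_u\mu(a_u,b_u,F_u)=0. \tag{6}$$

The following lemma is a local converse. The idea of perturbing a rigid structure whose weights are all strictly positive comes from the theory of tensegrity frameworks [12].

**Lemma 1.** *Let $f_1,\dots,f_N$ span $E$ and sum to zero, and let $\rho_i,\rho'_i>0$. Every balanced family $(a_i,b_i,F_i)_{i=1}^N$ sufficiently close to $(\rho_if_i,\rho'_if_i,f_i)_{i=1}^N$ occurs as the labels and injections at the $N$ terminals of a labelled RL network with $2N(N+1)$ nodes. All other injections are zero.*

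*Proof.* Choose $\rho>0$ smaller than all $\rho_i,\rho'_i$. Attach to terminal $i$ an edge with resistance $\rho_i-\rho$ and inductance $\rho'_i-\rho$, carrying $F_i$. The triples at the other ends of these edges are balanced and close to $(\rho f_i,\rho f_i,f_i)$. Scaling all labels, or all currents, by a positive constant only rescales the elements. It therefore suffices to treat balanced families close to $(f_i,f_i,\gamma f_i)$ for one constant $\gamma>0$, using $2N^2$ internal nodes.

*Step 1: the graph.* Put $\alpha=1/(5N+2)$. For $1\le i,j,k\le N$, introduce a node $m_{ij}$ labelled $(\alpha f_j,b_i)$ and a node $x_{jk}$ labelled $(\alpha f_j,\tfrac12f_k)$. Use the following edges:

- a resistor from terminal $i$ to $m_{ij}$, with conductance $g_{ij}$;
- an inductor from $m_{ij}$ to $x_{jk}$, with inverse inductance $w_{ijk}$;
- a resistor between $x_{jk}$ and $x_{j'k}$ for $j\ne j'$;
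- an inductor between $x_{jk}$ and $x_{jk'}$ for $k\ne k'$.

We call the last two groups the *grid*, and we call conductances and inverse inductances *weights*. Resistors join nodes with equal $b$, and inductors join nodes with equal $a$. Thus any positive weights define currents satisfying (5), and only the injections remain to be arranged.

*Step 2: a positive solution for $a_i=b_i=f_i$.* With $\delta$ the Kronecker symbol, take
$$w_{ijk}=1+3N\delta_{ik}+N\delta_{ij}+\delta_{jk},\qquad g_{ij}=\frac1{2\alpha}+\frac{N^2}{1-\alpha}\,\delta_{ij}.$$
Using $\sum_kf_k=0$, we find
$$\sum_kw_{ijk}\big(f_i-\tfrac12f_k\big)=\frac{f_i-\alpha f_j}{2\alpha}+N^2\delta_{ij}f_i=g_{ij}(f_i-\alpha f_j).$$
So the injection at $m_{ij}$ is zero. Summing over $j$, the injection at terminal $i$ is $\gamma f_i$, where $\gamma=N/(2\alpha)+N^2$. The current arriving at $x_{jk}$ from the nodes $m_{ij}$ is
$$P^0_{jk}=\sum_iw_{ijk}\big(f_i-\tfrac12f_k\big)=Nf_j+\tfrac N2(1-\delta_{jk})f_k .$$

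Give the grid resistors weight $1/\alpha$ and the grid inductors weight $1$. On edges incident to a node $x_{jj}$, lower these weights to $3/(4\alpha)$ and $1/2$, respectively. For $j\ne k$, the current leaving $x_{jk}$ through the grid is
$$\big[Nf_j-\tfrac14(f_j-f_k)\big]+\big[\tfrac N2f_k-\tfrac14(f_k-f_j)\big]=P^0_{jk}.$$
For $j=k$ it is $\tfrac34Nf_j+\tfrac14Nf_j=P^0_{jj}$. All internal injections therefore vanish.

*Step 3: the grid can carry every balanced load.* Let $\mathcal A$ be the linear map from real grid weights to the currents $(P_{jk})$ leaving the nodes $x_{jk}$ through the grid. We claim that $P$ is in the range of $\mathcal A$ whenever the family $(\alpha f_j,\tfrac12f_k,P_{jk})$ is balanced.

A family $(\xi_{jk})$ orthogonal to this range satisfies
$$\langle\xi_{jk}-\xi_{j'k},f_j-f_{j'}\rangle=0,\qquad\langle\xi_{jk}-\xi_{jk'},f_k-f_{k'}\rangle=0. \tag{7}$$
Fix $k$, and let $\xi_j$ be $\xi_{jk}$ minus its mean over $j$. Summing the first equation over $j'$ gives
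$$N\langle\xi_j,f_j\rangle+\sum_{j'}\langle\xi_{j'},f_{j'}\rangle=0 .$$
Summing once more over $j$ shows that the last sum is zero. Hence $\langle\xi_j,f_j\rangle=0$ and $\langle\xi_j,f_{j'}\rangle=-\langle\xi_{j'},f_j\rangle$. Since the $f_j$ span $E$, every linear relation among them also holds among the $\xi_j$. Thus $\xi_j=Sf_j$ with $S$ skew-symmetric.

The same argument applies in the second index. Consequently, $\xi_{jk}$ is the value at $(\alpha f_j,\tfrac12f_k)$ of a map that is affine in each variable:
$$\xi(a,b)=c+S_1a+S_2b+B(a,b),$$
with $B$ bilinear. The $f_j$ span $E$ affinely, so the linear part in either variable is skew-symmetric for every value of the other. It follows that $S_1,S_2$ are skew-symmetric, and that $\langle B(a,b),F\rangle$ is antisymmetric in $(a,F)$ and in $(b,F)$, hence alternating.

Therefore $\langle\xi(a,b),F\rangle$ is a linear function of $\mu(a,b,F)$. Every balanced load is thus orthogonal to every solution of (7), which proves the claim.

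*Step 4: perturbation.* Let $(a_i,b_i,F_i)$ be balanced and close to $(f_i,f_i,\gamma f_i)$. For each $i$, both $(a_i-\alpha f_j)_j$ and $(b_i-\frac12f_k)_k$ span $E$. We can therefore solve, in this order,
$$\sum_jg_{ij}(a_i-\alpha f_j)=F_i,\qquad\sum_kw_{ijk}\big(b_i-\tfrac12f_k\big)=g_{ij}(a_i-\alpha f_j),$$
with weights close to those of Step 2. The resulting load $P$ on the grid is close to $P^0$. It is balanced, by (6) applied to the edges outside the grid. The map $\mathcal A$ does not depend on the perturbation, so Step 3 provides grid weights close to those of Step 2 that carry $P$. For a sufficiently small perturbation, all weights remain positive. ∎

We can now state the main result.

**Theorem 2.** *Let $Z$ have the form (2). The following statements are equivalent.*

1. *For some real $r_t,\ell_t$, the matrix (1) is a pointwise limit, on $s>0$, of impedances of RL networks.*
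2. *The twist vanishes on the pole-free currents: $\omega(I^1,I^2,I^3)=0$ for all $I^1,I^2,I^3\in H_0$.*
3. *For every $r_o,\ell_o>0$ and all sufficiently large $\kappa$, the matrix $Z(s)+\kappa(r_o+s\ell_o)\Pi$ is the impedance of an RL network with at most $2N(N+1)$ nodes, where $N=n+4d(n-1)$.*

*Proof.* Clearly 3 implies 1. If 1 holds, then (1) satisfies (3), so its twist vanishes on its pole-free currents. Both are the same as those of $Z$, which gives 2.

Assume 2. We build a first-order network with auxiliary terminals and then join these in pairs. The resulting loops create the poles and also cancel the twist.

*Step 1: a first-order extension.* Let $E=H\oplus\mathbb R^d$, and let $y_1,\dots,y_d$ be the standard basis of the second summand. With $\varepsilon=\kappa^{-1/2}$ and $K=[k_1\ \cdots\ k_d]$, define the symmetric operators
$$\tilde R=\begin{bmatrix}r_o\Pi+\varepsilon^2R&\varepsilon K\\ \varepsilon K^\top&\operatorname{diag}(\sigma_j)\end{bmatrix},\qquad\tilde L=\begin{bmatrix}\ell_o\Pi+\varepsilon^2L&0\\0&\mathrm{Id}\end{bmatrix}.$$
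Put $p_j=\tilde Ry_j=\sigma_jy_j+\varepsilon k_j$. Assign to terminal $t$ the triple $(\tilde Re_t,\tilde Le_t,e_t)$. Then
$$\sum_t\tilde Re_t\wedge\tilde Le_t\wedge e_t=\varepsilon^4\omega+\varepsilon^3\sum_jy_j\wedge\zeta_j,\qquad\zeta_j=\sum_t(k_j)_t\,Le_t\wedge e_t .$$

Expand $\omega$ in an orthonormal basis adapted to $H=H_0\oplus\operatorname{span}\{k_j\}$. By 2, each nonzero term has a factor in the second summand. Hence $\omega=\sum_jk_j\wedge\eta_j$ for some bivectors $\eta_j$ of $H$. With $\eta'_j=\zeta_j-\sigma_j\eta_j$, we obtain
$$\sum_t\tilde Re_t\wedge\tilde Le_t\wedge e_t=\varepsilon^3\sum_j\big(p_j\wedge\eta_j+y_j\wedge\eta'_j\big). \tag{8}$$
Choose a basis $q_1,\dots,q_{n-1}$ of $H$, and write
$$\eta_j=\sum_mv_{jm}\wedge q_m,\qquad\eta'_j=\sum_mv'_{jm}\wedge q_m.$$
These vectors do not depend on $\varepsilon$.

*Step 2: the auxiliary terminals.* For each $j\le d$, $m\le n-1$, and $\theta\in\{1,-1\}$, introduce a pair of terminals with the triples
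$$\Big(\theta\varepsilon^{3/2}v'_{jm}\pm\tfrac12p_j,\ \ -\theta\varepsilon^{3/2}v_{jm}\pm\tfrac12y_j,\ \ \pm F_{jm\theta}\Big),$$
where the three signs $\pm$ agree and
$$F_{jm\theta}=\frac{y_j}{2(n-1)}+\frac{\theta\varepsilon^{3/2}}2\,q_m .$$
Writing $F$ for $F_{jm\theta}$, the total moment of this pair is
$$\Big(0,\ \ p_j\wedge F,\ \ y_j\wedge F,\ \ -\theta\varepsilon^{3/2}\big(p_j\wedge v_{jm}+y_j\wedge v'_{jm}\big)\wedge F\Big).$$
In the sum over $m$ and $\theta$, the terms odd in $\theta$ cancel. What remains is
$$\Big(0,\ \ \tilde Ry_j\wedge y_j,\ \ \tilde Ly_j\wedge y_j,\ \ -\varepsilon^3\big(p_j\wedge\eta_j+y_j\wedge\eta'_j\big)\Big).$$

Now sum over $j$ and add the moments of the $n$ original terminals. The first component is zero. The second and third are zero because $\tilde R,\tilde L$ are symmetric and $\sum_te_te_t^\top+\sum_jy_jy_j^\top$ is the identity on $E$. The fourth is zero by (8). The family of all $N$ triples is therefore balanced.

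As $\varepsilon\to0$, the triples tend to
$$(r_oe_t,\ \ell_oe_t,\ e_t)\qquad\text{and}\qquad\pm\Big(\frac{\sigma_j}2y_j,\ \frac12y_j,\ \frac{y_j}{2(n-1)}\Big).$$
These have the form required in Lemma 1. For all small $\varepsilon$, the lemma gives a labelled RL network with our $N$ triples at its terminals.

*Step 3: closing the loops.* Given $I\in H$ and $s>0$, evaluate the labelling at
$$X=(I,x),\qquad x_j=-\frac{\varepsilon k_j^\top I}{s+\sigma_j}.$$
The two terminals of an auxiliary pair have opposite injections, and their voltage difference is $\langle p_j+sy_j,X\rangle=0$. We may thus merge each pair into one internal node. The same voltages and currents solve the merged network, with injection $I_t$ at terminal $t$. The voltage at that terminal is
$$\langle(\tilde R+s\tilde L)e_t,X\rangle=\big((r_o+s\ell_o)I+\varepsilon^2Z(s)I\big)_t .$$
For $s>0$, the voltages of a connected RL network are unique up to a constant. The merged network therefore has impedance $(r_o+s\ell_o)\Pi+\varepsilon^2Z(s)$. Multiplying all its edge impedances by $\kappa$ proves 3. ∎

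**Corollary 1.** *If the vectors $k_j$ span a space of dimension at least $n-3$, then statement 3 of Theorem 2 holds. This covers every model (2) with three terminals, and every such model with four terminals and at least one finite pole.*

*Proof.* In this case $\dim H_0\le2$, so every alternating trilinear form on $H_0$ is zero. ∎

**Remark 1.** Once $\kappa$ is large enough, the element values are obtained by solving linear equations on a graph that depends only on $n$ and $d$. The substitutions $Z(s)/s$ and $Z(s^2)/s$ turn RL networks into RC and LC networks. Theorem 2 therefore holds for these classes too, with the form (2) and the output impedances transformed in the same way. □

### C. Case Study: First-Order Models

The inductivity ratio of [1] is defined through a first-order model. We now describe, up to output impedances, all first-order models of RL networks.

For $d=0$ we have $H_0=H$. Take terminal $n$ as the reference. For $i,j<n$, put
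$$z_{ij}(s)=(e_i-e_n)^\top Z(s)(e_j-e_n)=R_{ij}+sL_{ij},$$
and regard $z_{ij}$ as the point $(R_{ij},L_{ij})$ of the plane. In Definition 2 we may subtract $Re_n$ from every $Re_t$, and $Le_n$ from every $Le_t$. For distinct $i,j,k<n$, this gives
$$\omega(e_i-e_n,\,e_j-e_n,\,e_k-e_n)=\det\begin{bmatrix}R_{ij}&R_{ik}&R_{jk}\\L_{ij}&L_{ik}&L_{jk}\\1&1&1\end{bmatrix}.$$
The vectors $e_i-e_n$ form a basis of $H$. So the criterion of Theorem 2 becomes:
$$z_{ij},\ z_{ik},\ z_{jk}\ \text{ are collinear for all distinct } i,j,k<n. \tag{9}$$

Two families satisfy (9). In both, the diagonal entries are arbitrary.

- *Homogeneous type:* all the points $z_{ij}$, $i\ne j$, lie on one line. Equivalently, $Z$ is $(r+s\ell)M$ plus output impedances, with $M$ constant and all signs unrestricted.
- *Divided-difference type:* $z_{ij}=(P_i-P_j)/(h_i-h_j)$ for $i\neq j$, with $P_i\in\mathbb R^2$ and distinct $h_i\in\mathbb R$.

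Two models can also be *glued*, by connecting the reference terminal of a model $z'$ to a terminal $x$ of a model $z$. The index $x$ is then replaced by the index set $S$ of $z'$. The new entries are $z_{xx}+z'_{ij}$ for $i,j\in S$, and $z_{xk}$ for $i\in S$, $k\notin S$. Gluing preserves (9).

Divided differences of this kind occur in Manakov's integrable tops [13]. Moreover, (9) is the condition for two linear combinations of the generators of the Kohno–Drinfeld Lie algebra to commute. The commuting subspaces of maximal dimension were classified in [14]. Here we need all commuting pairs, and we give a direct proof.

**Theorem 3.** *A first-order model satisfies (9) if and only if it is obtained by repeated gluing from models of homogeneous and divided-difference type.*

*Proof.* Only necessity remains. Say that an index $k\notin S$ *splits* $S$ if $z_{ik}$ is not constant over $i\in S$. A *module* is a proper subset of the indices that has at least two elements and is split by no index. A model with a module $S$ is glued from two smaller models satisfying (9): its restriction to $S$, and the model in which $S$ is replaced by one index $x$ with $z_{xx}=0$. By induction, we may assume that there is no module. We may also assume that there are at least three indices.

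A *lift* of an index set $X$ is a map $p:X\to\mathbb R^3$ such that $p_i-p_j$ is a multiple of $(z_{ij},1)$ for all $i\ne j$ in $X$. Given a lift and $k\notin X$, the lines
$$p_i+\mathbb R\,(z_{ik},1),\qquad i\in X, \tag{10}$$
are pairwise coplanar by (9). Hence they are concurrent, all parallel, or contained in one plane.

*Case 1: some lift spans $\mathbb R^3$ affinely.* Choose such a lift with $X$ maximal. For $k\notin X$, the lines (10) do not lie in a plane. They are not concurrent either, since a common point would extend the lift. So they are parallel, which means that $k$ does not split $X$. As there is no module, $X$ contains all indices.

A level set of $p$ with two or more elements would be a module, so $p$ is injective. Writing $p_i=(P_i,h_i)$ gives the divided-difference type.

*Case 2: no triple in (9) consists of three distinct points.* We use Gallai's theorem [15]: if an edge coloring of a complete graph on at least two vertices has no triangle with three colors, then the vertices can be partitioned into at least two parts, with one color between any two parts and at most two colors between parts overall. Take the points $z_{ij}$ as colors. Since there is no module, the parts are singletons. At most two points occur, so the model is of homogeneous type.

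*Case 3: neither of the above.* Let $T=\{i,j,k\}$ give three distinct points, lying on a line $\lambda$. Call a pair $xy$ of indices *red* if $z_{xy}\notin\lambda$, and *black* otherwise. By (9),
$$xy\text{ red and }xm,\ ym\text{ black}\quad\Longrightarrow\quad z_{xm}=z_{ym}. \tag{11}$$
We show that no pair is red.

The set $T$ lifts to a nondegenerate triangle. Suppose that $im$ is red, and consider the lines (10) for $T$ and $m$. The line through $p_i$ leaves the plane of the triangle. The lines cannot meet off that plane, since Case 1 is excluded. They therefore meet at $p_i$ or are parallel. That is,

- (a) $z_{mj}=z_{ij}$ and $z_{mk}=z_{ik}$; or
- (b) $z_{mi}=z_{mj}=z_{mk}\notin\lambda$.

To exclude (b), start with $X=T$. Repeatedly add any index that has two black pairs, with distinct values, to the current set $X$. Stop when none is left.

If $m$ satisfies (b) with common value $q$, then $z_{mx}=q$ for all $x\in X$ throughout this process, and $m$ is never added. Indeed, suppose that $x$ is added because of $y,y'$. Then $z_{mx}$ lies on the line through $q$ and $z_{xy}$, and on the line through $q$ and $z_{xy'}$. These lines meet only at $q$.

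Consider any other index $m$ outside the final $X$. Its pairs to $T$ are black, since an alternative of type (a) would have placed it in $X$. All its black pairs to $X$ have one value $c$. Suppose that it has a red pair to $X$, and let $x$ be the earliest added index with $mx$ red. If $x$ was added because of $y,y'$, then (11) gives $z_{xy}=c=z_{xy'}$, a contradiction.

Thus no index splits $X$. Hence $X$ contains all indices, and (b) never occurs.

This argument applies to every triple giving three distinct points of $\lambda$. Applying (a) repeatedly along a red path from $i$, we see that every index on the path has a black pair to $j$. So no red path joins $i$ to $j$, and the red graph is disconnected. By (11), any component with two or more elements would be a module. Hence there are no red pairs, and the model is of homogeneous type. ∎

### D. Case Study: Homogeneous Lines

Theorem 2 does not say how large the output impedances must be. For homogeneous lines, the setting of [1], this can be decided exactly. We allow negative output resistances and inductances, as produced by virtual impedance control.

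**Theorem 4.** *Let $n\ge3$ and $r,\ell>0$. Let $M$ be symmetric and $r_t,\ell_t$ real, and suppose that*
$$Z(s)=(r+s\ell)M+\sum_t(r_t+s\ell_t)e_te_t^\top$$
*is positive definite on $H$ for $s>0$. Then $Z$ is the impedance of an RL network if and only if*
$$M_*=M+\sum_t\min\Big(\frac{r_t}r,\frac{\ell_t}\ell\Big)e_te_t^\top$$
*is the impedance of a resistor network, with short circuits allowed.*

*Proof.* Absorb the minima into $M$, so that $M=M_*$ and $\min(r_t,\ell_t)=0$ for every $t$. If $M$ is resistive, multiply its edge resistances by $r+s\ell$ and attach the output impedances. This proves sufficiency.

Conversely, let an RL network realize $Z$, and fix $0\ne I\in H$. Use (4) for this single experiment, with $J$ the currents at $s=1$. The last term of (4) is then affine in $s$, nonnegative, and zero at $s=1$. It vanishes identically, so the currents do not depend on $s$. The node voltages can thus be written $a_u+sb_u$, where the scalars $a_u,b_u$ satisfy (5).

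Fix a terminal $j$, and consider the set of nodes $u$ with $a_u\le a_j$ and $b_u\le b_j$. By (5), every edge on its boundary carries a strictly positive current into the set. By connectedness, the set contains a terminal $k$ with $I_k<0$.

Put $m=MI$. Up to additive constants, $a_t=rm_t+r_tI_t$ and $b_t=\ell m_t+\ell_tI_t$. Since one of $r_k,\ell_k$ is zero, we conclude that
$$I_j=0\quad\Longrightarrow\quad m_j\ge m_k\ \text{ for some }k\text{ with }I_k<0. \tag{12}$$
Property (12) is inherited by $M+c\Pi$ for every $c\ge0$.

Let $c_0$ be the least $c\ge0$ for which $M+c\Pi$ is positive semidefinite. For $c>c_0$, let $Y$ be the inverse of $M+c\Pi$ on $H$. Given $i\ne j$, take the voltage vector $m$ with $m_i=1$, $m_j=-Y_{ij}/Y_{jj}$, and all other entries zero. The current $I=Ym$ has $I_j=0$ and $I_i=m^\top Ym>0$. Then (12) gives $m_j\ge0$, that is, $Y_{ij}\le0$. Hence $Y$ is a Laplacian.

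Let $c\downarrow c_0$ along a sequence on which the conductances converge in $[0,\infty]$. Effective resistances are continuous under this limit, by the Dirichlet and Thomson principles. So $M+c_0\Pi$ is resistive, possibly with short circuits.

If $c_0>0$, this matrix is singular on $H$, so two terminals $i,j$ are shorted. Then $(e_i-e_j)^\top M(e_i-e_j)=-2c_0<0$. On the other hand, apply (12) to $\pm(e_i-e_j)$ at a third terminal $k$. With $m=M(e_i-e_j)$, this gives $m_i\ge m_k\ge m_j$, a contradiction. Hence $c_0=0$, and $M$ is resistive. ∎

## IV. Kron Reduction and RL Realizability

Let $Y(s)$ be the inverse of $Z(s)$ on $H$. The Kron-reduced branch between terminals $i$ and $j$ has admittance $-Y_{ij}(s)$. For an RL network these admittances are nonnegative at every real $s>0$ [2], [3]. The first two examples show that this test is not sufficient, even for passive first-order models.

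**Example 1.** *A model that is realizable with capacitors but not without them.* Let $n=4$, $u=\frac12(1,1,-1,-1)^\top$, $v=\frac12(1,-1,1,-1)^\top$, and
$$Z(s)=uu^\top+s\,vv^\top+\kappa(1+s)\Pi .$$
The eigenvalues of $Y$ are the reciprocals of $\kappa(1+s)+1$, $\kappa(1+s)+s$, and $\kappa(1+s)$. Each branch admittance is one quarter of the sum of two eigenvalues minus the third.

On the imaginary axis, the real parts of the eigenvalues differ by a factor of at most $(1+1/\kappa)^3$. This is less than $2$ for $\kappa\ge4$. All six branches are then positive real, and [8] gives a transformerless RLC realization.

However, up to a translation, $z_{12},z_{13},z_{23}$ are the points $(1,0),(0,1),(0,0)$, which violate (9). For no $\kappa$ is this model an RL network or a limit of RL networks. If any nonzero pole term is added as in (2), however small, Corollary 1 makes it an RL network for large $\kappa$. □

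**Example 2.** *Negative virtual impedances on a ring.* Take the ring $1,2,3,4$ with line impedances $1+s$. Attach the output impedances $(2-s)/8$ at node 2 and $(2s-1)/8$ at node 4. Let $x_2,x_4$ be their ratios to the line impedance.

By the star–delta transformation, the four ring branches are positive for $s>0$, and branch $\{2,4\}$ is absent. Branch $\{1,3\}$ has the sign of
$$x_2+x_4+4x_2x_4=\frac{9s}{16(1+s)^2}>0 .$$
The model is thus a resistor network at each $s>0$. The matrix $M_*$, however, corresponds to $x_2=x_4=-1/8$, where the same expression equals $-3/16$. By Theorem 4, no RL realization exists. □

**Example 3.** *A first-order network that is neither homogeneous nor glued.* Let $n=5$ and
$$z_{ij}(s)=(i+j)+s\,(i^2+ij+j^2),\qquad1\le i,j\le4 .$$
This model is of divided-difference type, with $h_i=i$ and $P_i=(i^2,i^3)$. By Theorem 2, it is an RL network after large output impedances are added.

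For distinct $i,j,k$, the transfer impedance $z_{ij}-z_{ik}$ is nonzero, so there is no module. Its time constant is $i+j+k$, which takes the four values $6,7,8,9$. The model is therefore not of homogeneous type, yet its terminal impedance is exactly first order. □

## V. Conclusion

The transformerless synthesis problem for RL networks has been solved up to output impedances, for any order and any number of terminals. Beyond the classical partial fraction form, the only obstruction is the twist on the pole-free currents, and it also obstructs approximation. The first-order models without twist have been classified, and an exact realizability test has been given for homogeneous lines.

Outside the homogeneous case, the output impedances required by the construction may be large, and their least value has not been found. Future work includes bounding this value and reducing the number of internal nodes.
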